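\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.0in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\eTP}{e-TH$\varepsilon$O POULA}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}

\title[Last-iterate rates for Langevin algorithms]{Sharp last-iterate rates for constant-step Langevin algorithms in non-convex optimization with bounded discontinuous stochastic gradient}
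\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-asymptotic guarantees for Langevin algorithms on non-convex problems typically either have constants exponential in the inverse temperature $\beta$, or concern a randomly selected iterate. We prove bounds for the \emph{last} iterate which are polynomial in $\beta$ and in the dimension. They apply to SGLD and to \eTP, run with a constant, polynomially small step size, when the objective is bounded below and the stochastic gradient is bounded and Lipschitz in average, hence possibly discontinuous. No convexity, dissipativity or functional inequality is needed. We bound the $L^1$ norm of the score of the last iterate relative to the Gibbs measure and, for bounded objectives, its relative Fisher information uniformly in time. We then determine, in fixed dimension $d$ and for the best constant step size $\lambda\le1$ and constant $\beta\ge1$, the worst-case number of iterations needed for the last iterate to have expected gradient norm at most $\delta$. It is of exact order $\delta^{-11/2}$ for SGLD when $d\geq2$, and of exact order $\delta^{-6}$ for \eTP. Without the Gaussian noise, no number of iterations suffices.
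\end{abstract}
\maketitle

\section{Introduction}

Stochastic optimization problems in finance, insurance and machine learning are commonly solved by running a stochastic gradient method for a prescribed number of iterations and keeping the final parameter. The objective is usually non-convex. In quantile estimation, CVaR minimization and the training of ReLU networks, the stochastic gradient is also discontinuous. This paper asks what can be guaranteed about that final parameter after polynomially many iterations.

We study the problem
\begin{equation}\label{eq:obj}
\text{minimize}\quad \R^d\ni\theta\mapsto u(\theta):=\E[U(\theta,X)],
\end{equation}
given an unbiased estimator $H(\theta,X)$ of $\nabla u(\theta)$. Stochastic gradient Langevin dynamics (SGLD) \cite{wt} adds Gaussian noise of variance $2\lambda/\beta$ to each step of stochastic gradient descent (SGD) with step size $\lambda$. The algorithm \eTP{} of Lim, Neufeld, Sabanis and Zhang \cite{lnsz} also tames and boosts each component of the stochastic gradient. Those authors allow $H$ to be discontinuous, provided that it is locally Lipschitz \emph{in average}, and they show that the law of the last iterate approaches the Gibbs measure $\pi_\beta\propto e^{-\beta u}$.

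Guarantees of this kind require the algorithm to mix between all the wells of $u$. The contraction rate in \cite[Proposition 6.5]{lnsz} is therefore exponentially small in $\beta$, although optimization requires $\beta$ to be large. A second theory gives up mixing and obtains polynomial bounds on local quantities, such as the gradient norm \cite{gl} or the relative Fisher information \cite{bcesz,lmrrw}. Its proofs telescope an energy or an entropy, so they only describe an iterate chosen at random. For SGD this restriction is unavoidable \cite{ds}: a deterministic trajectory can be timed to lie on a steep slope at any prescribed iteration.

We show that the Gaussian noise in Langevin algorithms removes the restriction. Suppose that $u$ is bounded below, and that $H$ is bounded and Lipschitz in average. Let $\rho_n$ be the density of the $n$-th iterate $\theta_n$. For a constant and polynomially small step size, and after a short initial period, Theorem \ref{thm:main} gives
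\begin{equation}\label{eq:intro}
\Big(\E\big|\nabla u(\theta_n)+\beta^{-1}\nabla\log\rho_n(\theta_n)\big|\Big)^2\le C\,\frac{\Lambda_n^{3/2}}{\beta\lambda n}.
\end{equation}
Here $C$ is an absolute constant, and $\Lambda_n$ is the sum of $\beta(u(\theta_0)-\inf u)$, of $d\log n$, and of an explicit discretization term. The left-hand side would vanish if $\rho_n$ were the Gibbs density. When it is small, the last iterate is close to the Gibbs measure inside the well that it occupies (Corollary \ref{cor:local}).

The exponent $3/2$ in \eqref{eq:intro} is optimal. Moreover, the discretization term is accurate enough to identify the exact worst-case rate of $\E|\nabla u(\theta_n)|$ over this class of problems, in fixed dimension and for the best constant $\lambda\leq1$ and $\beta\geq1$. By Theorem \ref{thm:sharp}, this rate is
\[
n^{-2/11}\quad\text{for SGLD }(d\ge2),\qquad\qquad n^{-1/6}\quad\text{for \eTP}.
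\]

The reason behind these results is that a noisy dynamics can keep time only by dissipating free energy. An algorithm with free energy budget $\Lambda_n$ cannot time an event near iteration $n$ more precisely than $n/\sqrt{\Lambda_n}$ iterations. Its last iterate thus behaves like a random iterate from a window of that length. The lower bounds come from three clocks, which are driven by a gentle slope, by the gradient noise, and by the bias of taming and boosting.

We end this section with some notation. The coordinates of $\theta\in\R^d$ are $\theta^{(i)}$, and $\partial_e$ is the derivative along a unit vector $e$. The law of $Z$ is $\cL(Z)$. For a density $p$, the norm of $L^q(p(y)\rmd y)$ is $\|\cdot\|_{L^q(p)}$. For densities $p,p'$ we write $\mathrm{TV}(p',p)=\frac12\int|p'-p|$, $\mathrm{KL}(p'|p)=\int p'\log(p'/p)$ and $\chi^2(p'|p)=\int(p'-p)^2/p$, and we recall that $\mathrm{KL}\le\chi^2$. The letters $c,C$ denote positive constants which may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

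\section{Setting and definition of the algorithms}

\subsection{Setting}
Let $u:\R^d\to\R$ be continuously differentiable. Let $(X_n)_{n\in\N}$ be i.i.d.\ copies of a random vector $X$, and let $(\xi_n)_{n\in\N}$ be an independent sequence of i.i.d.\ standard Gaussian vectors in $\R^d$. The stochastic gradient $H$ is a Borel function with $\E[H(\theta,X)]=\nabla u(\theta)$ for all $\theta$. We say that a Borel function $J$ is \emph{$L$-Lipschitz in average} if
\[
\E|J(\theta,X)-J(\theta',X)|\le L|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\R^d.
\]
This is the global form of the condition in \cite[Assumption 2]{lnsz}. For example, the gradient $\mathbf 1_{\{x<\theta\}}-\mathsf q$ of the quantile loss satisfies it when $X$ has a bounded density.

\subsection{Algorithms}
For a deterministic $\theta_0\in\R^d$, a step size $\lambda>0$ and an inverse temperature $\beta>0$, consider
\begin{equation}\label{eq:alg}
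\theta_{n+1}=\theta_n-\lambda H_\lambda(\theta_n,X_{n+1})+\sqrt{2\lambda\beta^{-1}}\,\xi_{n+1},\qquad n\in\N_0 .
\end{equation}
SGLD is the case $H_\lambda=H$. For \eTP{} \cite{lnsz}, one writes $H=G+F$, fixes $\varepsilon\in(0,1)$ and $r>0$, and sets
\begin{equation}\label{eq:etp}
H_\lambda^{(i)}=\psi_\lambda(G^{(i)})+\frac{F^{(i)}}{1+\sqrt\lambda|\theta|^{2r}},\qquad
\psi_\lambda(t):=\frac{t}{1+\sqrt\lambda|t|}\Big(1+\frac{\sqrt\lambda}{\varepsilon+|t|}\Big).
\end{equation}
Except in Corollary \ref{cor:growth}, we take $G=H$ and $F=0$.

For $n\ge1$ the iterate $\theta_n$ has a smooth positive density $\rho_n$. We define its \emph{relative score} by
\[
s_n:=\nabla u+\beta^{-1}\nabla\log\rho_n .
\]
Thus $\beta^2\E|s_n(\theta_n)|^2$ is the Fisher information of $\cL(\theta_n)$ relative to the measure $e^{-\beta u(\theta)}\rmd\theta$, which need not be finite.

\begin{remark}\label{rem:psi}
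Let $\lambda\le1$. From
\[
\psi_\lambda(t)=\frac{t}{1+\sqrt\lambda|t|}+\sqrt\lambda\cdot\frac{t}{\varepsilon+|t|}\cdot\frac1{1+\sqrt\lambda|t|}
\]
one sees that $\psi_\lambda$ is odd and $(3/\varepsilon)$-Lipschitz, that $|\psi_\lambda(t)-t|\le\sqrt\lambda(1+t^2)$, and that $t/2\le\psi_\lambda(t)\le t+1$ on $[0,1]$. It is also non-decreasing, since for $t>0$ we have $t(\log\psi_\lambda)'(t)\ge(1+\sqrt\lambda t)^{-1}-(1+t/\sqrt\lambda)^{-1}\ge0$.
\end{remark}

\section{Non-asymptotic bounds for the last iterate}

\subsection{Assumptions}
Fix $\Gamma,K,L>0$ and $b\ge0$. The first assumption concerns the objective.

\begin{assumption}\label{asm:u}
We have $u\ge0$, $u(\theta_0)\le\Gamma$ and $|\nabla u|\le K$, and $\nabla u$ is $L$-Lipschitz.
\end{assumption}

The second assumption concerns the update direction, which may be discontinuous and biased.

\begin{assumption}\label{asm:H}
The function $H_\lambda$ is $L$-Lipschitz in average, $|H_\lambda|\le K$, and $|\E[H_\lambda(\theta,X)]-\nabla u(\theta)|\le b$ for all $\theta$.
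\end{assumption}

\begin{remark}\label{rem: asm}
Suppose that $u\geq0$, $u(\theta_0)\le\Gamma$, $|H|\le K_0$, and that $H$ is $L_0$-Lipschitz in average. Then SGLD satisfies both assumptions with $(K,L,b)=(K_0,L_0,0)$. By Remark \ref{rem:psi}, for $\lambda\le1$, \eTP{} satisfies them with $K=3K_0/\varepsilon$, $L=3L_0/\varepsilon$ and $b=\sqrt\lambda(K_0^2+\sqrt d)$.
\end{remark}

\subsection{Main results}
With a small absolute constant $c_0>0$, define
\begin{gather*}
\lambda_{\max}:=\min\Big\{\frac{c_0}{dL},\frac1{d\beta K^2}\Big\},\qquad
\cE:=b^2+dLK^4\beta\lambda^2+\frac{d^3L^2\lambda}{\beta}\log\frac1{\lambda L},\\
\Lambda_n:=\beta\Gamma+d\log n+\beta\lambda n\,\cE .
\end{gather*}
The three terms of $\cE$ account for the bias of $H_\lambda$, for its second moment, and for the time discretization.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C_0>0$ with the following property. Let Assumptions \ref{asm:u} and \ref{asm:H} hold, and let $0<\beta<\infty$, $0<\lambda\le\lambda_{\max}$ and $n\ge8/(\lambda L)$.
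\begin{enumerate}
\item Consecutive iterates satisfy $\chi^2(\rho_{n+1}|\rho_n)\le C_0\Lambda_n/n^2$.
\item The last iterate satisfies
\[
\big(\E|s_n(\theta_n)|\big)^2\le C_0\frac{\Lambda_n^{3/2}}{\beta\lambda n},\qquad
\E|\nabla u(\theta_n)|\le\E|s_n(\theta_n)|+C_0\sqrt{dL/\beta}.
\]
\item If $u\le\Gamma$ on all of $\R^d$, then, with $\Lambda:=\beta\Gamma+d\log(1/(\lambda L))$,
\[
\E|s_n(\theta_n)|^2\le C_0\sqrt\Lambda\,\Big(\frac{\Lambda}{\beta\lambda n}+\cE\Big).
\]
\end{enumerate}
\end{theorem}

In the setting of Remark \ref{rem: asm}, with $\beta\ge1$, both algorithms have $\cE=O(\lambda\log(1/\lambda))$ with polynomial constants. Choose first the time $\lambda n$, and then $\lambda$ such that $\lambda n\cE\le\Gamma$. This gives $\E|s_n(\theta_n)|\le\delta$ with $n$ polynomial in $d$, $\beta$ and $1/\delta$. The dependence on $\delta$ is $\delta^{-4}$, up to logarithms.

The next result is a local counterpart of the sampling and excess risk bounds in \cite[Theorems 4.4 and 4.6]{lnsz}. It does not depend on the number of wells or on the barriers between them.

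\begin{corollary}\label{cor:local}
Under the conditions of Theorem \ref{thm:main}, let $(A_i)$ be disjoint non-empty bounded open sets, and let $\pi_i\propto e^{-\beta u}\mathbf 1_{A_i}$ be probability densities. Suppose that
\begin{equation}\label{eq:cheeger}
\int\Big|f-\int f\pi_i\Big|\,\pi_i\le D\int|\nabla f|\,\pi_i\qquad\text{for all }i\text{ and all }f\in C^1(\R^d).
\end{equation}
Then
\[
\sum_iP(\theta_n\in A_i)\,\mathrm{TV}\big(\cL(\theta_n\,|\,\theta_n\in A_i),\pi_i\big)\le\tfrac12D\beta\,\E|s_n(\theta_n)| .
\]
If each $A_i$ is convex with diameter at most $D$, and $u$ is convex on each $A_i$, then \eqref{eq:cheeger} holds and
\[
\sum_i\E\Big[\big(u(\theta_n)-\inf_{A_i}u\big)\mathbf 1_{\{\theta_n\in A_i\}}\Big]\le\frac d\beta+\tfrac12KD^2\beta\,\E|s_n(\theta_n)| .
\]
\end{corollary}

We now turn to exact rates. Let $\mathcal C_d$ be the class of all problems $(u,H,\cL(X))$ on $\R^d$ for which $u\ge0$, $u(0)\le1$, $|H|\le1$, and $H$ is $1$-Lipschitz in average. For an algorithm started at $\theta_0=0$, put
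\[
\mathcal R_n(\lambda,\beta):=\sup_{\mathcal C_d}\E|\nabla u(\theta_n)|,\qquad
\mathcal R_n:=\inf_{\lambda\in(0,1],\ \beta\in[1,\infty]}\mathcal R_n(\lambda,\beta),
\]
where $\beta=\infty$ means that no Gaussian noise is added.

\begin{theorem}\label{thm:sharp}
The following hold for all $n\in\N$, with constants depending only on $d$ and $\varepsilon$.
\begin{enumerate}
\item For SGLD and $d\ge2$, we have $\mathcal R_n\asymp n^{-2/11}$. This rate is attained by $\lambda=n^{-5/11}$ and $\beta=n^{4/11}$.
\item For \eTP{} and $d\ge1$, we have $\mathcal R_n\asymp n^{-1/6}$. This rate is attained by $\lambda=n^{-1/2}$ and $\beta=n^{1/3}$.
\item For both algorithms, $\mathcal R_n(\lambda,\infty)\ge1/4$ for every $\lambda\in(0,1]$.
\end{enumerate}
\end{theorem}

Part (iii) is a version of the obstruction in \cite{ds} and is included for comparison.

\begin{remark}\label{rem:opt}
The power $\Lambda_n^{3/2}$ in Theorem \ref{thm:main}(ii) cannot be replaced by $\Lambda_n^{1+t}$ with $0<t<1/2$. Otherwise \eTP{} with $\lambda=n^{-1/2}$ and $\beta=n^{1/(2+2t)}$ would have $\Lambda_n\le C\beta$ and $\mathcal R_n\le Cn^{-1/(4+4t)}$, contrary to Theorem \ref{thm:sharp}(ii).
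\end{remark}

Finally, the upper rate for \eTP{} extends to super-linearly growing gradients. The hypotheses below follow from \cite[Assumptions 1--4 and Remark 4.2]{lnsz} when $X$ is bounded.

\begin{corollary}\label{cor:growth}
Let $H=G+F$ and $r\ge1/2$. Suppose that, for $\theta$ in any given ball, $G$ and $F$ are Lipschitz in average and bounded uniformly over the range of $X$. Suppose also that $\langle\theta,\nabla u(\theta)\rangle\ge1$ for all large $|\theta|$. Then \eTP{} with $\lambda=n^{-1/2}$ and $\beta=n^{1/3}$ satisfies
\[
\E\big[\min\{1,|\nabla u(\theta_n)|\}\big]\le Cn^{-1/6},
\]
where $C$ does not depend on $n$.
\end{corollary}

\section{Comparison to existing literature and our contributions}

\subsection{Related work and discussions}
Last-iterate bounds through convergence to $\pi_\beta$ were proved for non-convex SGLD in \cite{rrt,cmrsz}, for discontinuous stochastic gradients in \cite{lnsz}, and recently for tamed subgradient schemes in \cite{lms}. They give global optimality, with constants that are in general exponential in $\beta$. Asymptotic last-iterate convergence for a broad family of schemes is established in \cite{khk}. Polynomial bounds are known for the first time at which an approximate stationary point is hit \cite{zlc,cdt}, but they do not locate the algorithm at a prescribed iteration.

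The closest works to Theorem \ref{thm:main} are the following.
\begin{enumerate}
\item Balasubramanian, Chewi, Erdogdu, Salim and Zhang \cite{bcesz} bound the relative Fisher information of the \emph{time-averaged} law of Langevin Monte Carlo, at rate $n^{-1/2}$, for smooth potentials. Das, Nagaraj and Raj \cite{dnr} refine the treatment of stochastic gradients. For bounded objectives and fixed $\beta$, Theorem \ref{thm:main}(iii) with $\lambda=n^{-1/2}$ gives the same rate in $n$ for the last iterate, up to logarithms. Unlike \cite{bcesz}, we need bounded gradients, and our dependence on $d$ is worse.
\item Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite[Theorem 1.3]{lmrrw} show that finite reversible Markov chains are locally stationary at a uniformly random time. Cheng, Wang, Zhang and Zhu \cite{cwzz} deduce convergence of conditional laws from local functional inequalities. Corollary \ref{cor:local} applies their idea at a deterministic time.
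\item A random iterate of SGD has expected gradient norm $O(n^{-1/4})$ \cite{gl}, while no rate holds at a prescribed iterate \cite{ds}. Theorem \ref{thm:sharp} shows exactly how much is recovered by Gaussian noise of constant intensity.
\end{enumerate}

Several ideas in the proofs come from elsewhere. That precise timekeeping costs entropy production is the thermodynamic uncertainty relation \cite{bs}. For continuous-time Langevin dynamics, one form of it bounds the Fisher information in the time variable by the entropy production divided by the squared time, see \cite{nh}. Lemma \ref{lem:clock} is a discrete analogue for the non-reversible chain \eqref{eq:alg}. Lemma \ref{lem:shift} uses the gradual shift behind shift Harnack inequalities \cite{wang,ac}. That centred gradient noise acts on the law through its second moment is familiar from bias estimates, see for example \cite{dnr,pw}. The potential in Lemma \ref{lem:ratchet} is a two-temperature ratchet of the kind reviewed in \cite{reimann}.

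\subsection{Our contributions}
To the best of our knowledge, the following results are new. They all concern bounded stochastic gradients that are Lipschitz in average, and constant $\lambda$ and $\beta$.
\begin{enumerate}
\item A bound on the distance between the laws of consecutive iterates in terms of the free energy, with no mixing assumption.
\item Polynomial last-iterate bounds for the relative score, for the gradient norm and, when $u$ is bounded, for the relative Fisher information.
\item Matching lower bounds over all $\lambda\le1$ and $\beta\ge1$. They give the exact complexities $\delta^{-11/2}$ for SGLD in fixed dimension $d\ge2$, and $\delta^{-6}$ for \eTP{} in any fixed dimension.
\end{enumerate}

These guarantees are local and do not imply global optimality. We do not treat time-dependent schedules, and we do not claim that the powers of $d$ are optimal. The condition $\lambda\le\lambda_{\max}$, although polynomial, is not met by the hyperparameters in the experiments of \cite{lnsz}, where $\beta=10^{12}$.

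\section{Proofs of main theoretical results}

\subsection{Regularity estimates}\label{sec:reg}
In Sections \ref{sec:reg} and \ref{sec:up} and in Appendix \ref{app:reg}, Assumptions \ref{asm:u} and \ref{asm:H} hold and $\lambda\le\lambda_{\max}$. Unless stated otherwise, the constants $C$ are absolute, and they do not grow when $c_0$ is decreased.

We rescale so that the Gaussian increments are standard. Put $\sigma:=\sqrt{2\lambda/\beta}$ and
\[
Y_j:=\theta_j/\sigma,\qquad V(y):=\beta u(\sigma y),\qquad\zeta(y,x):=-(\lambda/\sigma)H_\lambda(\sigma y,x).
\]
Then $Y_{j+1}=Y_j+\zeta(Y_j,X_{j+1})+\xi_{j+1}$. Set
\[
a:=K\sqrt{\lambda\beta/2},\qquad b_0:=b\sqrt{\lambda\beta/2},\qquad\ell:=\lambda L,\qquad N:=\lceil1/\ell\rceil,\qquad\se:=\lambda\beta\cE .
\]
The function $\zeta$ is $\ell$-Lipschitz in average, $\nabla V$ is $2\ell$-Lipschitz, and
\begin{gather}
|\zeta|\le a,\qquad|\nabla V|\le2a,\qquad\big|\E[\zeta(y,X)]+\tfrac12\nabla V(y)\big|\le b_0,\label{eq:resc}\\
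a^2d\le1,\qquad\ell d\le c_0,\qquad b_0^2+a^4d\ell+d^3\ell^2\log(1/\ell)\le\se.\label{eq:small}
\end{gather}
Also $N\le2/\ell$, so that $n\ge8/(\lambda L)$ implies $n\ge4N$.

Let $\gamma$ be the standard Gaussian density. The increment density and the transition operator of the chain are
\[
q(y,w):=\E[\gamma(w-\zeta(y,X))],\qquad Q\varphi(y):=\int\varphi(y+w)q(y,w)\rmd w .
\]
For $j\geq1$, the density $p_j$ of $Y_j$ is the convolution of $\gamma$ with a probability measure. It is therefore smooth, positive and at most $1$, and its derivatives are integrable.

Write $\sd(\varphi):=(Q(\varphi^2)-(Q\varphi)^2)^{1/2}$. Given $n$ and a bounded Borel function $f$, we use the notation
\begin{equation}\label{eq:phi}
\varphi_j:=Q^{n-j}f,\qquad S_j^2:=\E[\sd(\varphi_{j+1})(Y_j)^2].
\end{equation}
Since $(\varphi_j(Y_j))_{j\le n}$ is a martingale,
\begin{equation}\label{eq:var}
\sum_{j<n}S_j^2\le\|f\|_{L^2(p_n)}^2 .
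\end{equation}

The first lemma shows that the Lipschitz in average condition makes the transition kernel regular, even though $\zeta$ is discontinuous. For a function $k$ of $w$, let $\|k\|_y:=\|k/q(y,\cdot)\|_{L^4(q(y,\cdot))}$.

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item For $y,h,h'\in\R^d$ and $t:=\ell|h|+|h'|$,
\[
\|q(y+h,\cdot+h')-q(y,\cdot)\|_y\le Cte^{Ct^2}.
\]
\item For bounded Borel $\varphi$, the function $Q\varphi$ is Lipschitz and $|\nabla Q\varphi|\le C\sd(\varphi)$ a.e.
\item Fix a unit vector $e$, and put $B\varphi(y):=\int\varphi(y+w)\langle e,\nabla_yq(y,w)\rangle\rmd w$. For bounded Borel $\varphi$ we have $|B\varphi|\le C\ell\sd(\varphi)$ a.e. If $\varphi$ is also Lipschitz, then a.e.
\[
\partial_eQ\varphi=Q\partial_e\varphi+B\varphi,\qquad|B\partial_e\varphi|\le C\ell\sd(\varphi).
\]
\end{enumerate}
\end{lemma}

The next two lemmas show that $p_j$ varies only on the scale $\ell^{-1/2}$. Put $R_j(y,h):=p_j(y+h)/p_j(y)$.

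\begin{lemma}\label{lem:shift}
For $j\ge N$, $h\in\R^d$ and every unit vector $e$,
\[
\|R_j(\cdot,h)-1\|_{L^4(p_j)}\le C\sqrt\ell\,|h|\,e^{C\ell|h|^2},\qquad\|\partial_e\log p_j\|_{L^4(p_j)}\le C\sqrt\ell .
\]
\end{lemma}

\begin{lemma}\label{lem:second}
For $j\ge2N$ and $h\in\R^d$,
\[
\|R_j(\cdot,h)-1-\langle h,\nabla\log p_j\rangle\|_{L^2(p_j)}\le C\ell\sqrt{\log(1/\ell)}\,|h|^2e^{C\ell|h|^2}.
\]
\end{lemma}

These three lemmas are proved in Appendix \ref{app:reg}.

\subsection{Proofs of the upper bounds}\label{sec:up}
Define
\[
g_j:=\log p_j+V,\qquad\mathcal F_j:=\int g_jp_j,\qquad I_j:=\int|\nabla g_j|^2p_j .
\]
These are the relative log-density, the free energy and the relative Fisher information. Note that
\begin{equation}\label{eq:units}
|\nabla g_j(Y_j)|^2=2\lambda\beta\,|s_j(\theta_j)|^2 .
\end{equation}
We first write one step of the chain as a continuity equation whose velocity is close to $-\frac12\nabla g_j$.

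\begin{lemma}\label{lem:flux}
For $j\ge2N$ there is a vector field $v_j$ with $\|v_j+\frac12\nabla g_j\|_{L^2(p_j)}^2\le C\se$ such that
\begin{equation}\label{eq:flux}
\int\varphi\,(p_{j+1}-p_j)=\int\langle\nabla\varphi,v_j\rangle\,p_j
\end{equation}
for every locally Lipschitz $\varphi\in L^1(p_j)$ with $\nabla\varphi\in L^2(p_j)$.
\end{lemma}

\begin{proof}
Let $\bar\gamma(w):=e^{a|w|}\gamma(w)$. For $|z|\le a$ we have $\gamma(w-z)\le\bar\gamma(w)$ and $|\nabla\gamma(w-z)|\le(1+|w|)\bar\gamma(w)$. Hence
\begin{equation}\label{eq:point}
q(y,w)\le\bar\gamma(w),\qquad|q(y+h,w)-q(y,w)|\le\ell|h|(1+|w|)\bar\gamma(w).
\end{equation}
By \eqref{eq:small}, for small $c_0$ we have $a|w|+C\ell|w|^2\le2+|w|^2/(4d)$. Therefore
\begin{equation}\label{eq:gauss}
\int|w|^ke^{C\ell|w|^2}\bar\gamma(w)\rmd w\le Cd^{k/2},\qquad k=1,2,3 .
\end{equation}
Define
\[
v_j(y):=\int_0^1\!\!\int w\,R_j(y,-tw)\,q(y-tw,w)\rmd w\rmd t .
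\]
By Minkowski's inequality, Lemma \ref{lem:shift} and \eqref{eq:gauss}, the integral of the absolute value of the integrand belongs to $L^2(p_j)$. With $W:=Y_{j+1}-Y_j$, we have almost surely
\[
\varphi(Y_{j+1})-\varphi(Y_j)=\int_0^1\langle\nabla\varphi(Y_j+tW),W\rangle\rmd t .
\]
Fubini's theorem and a translation in $y$ now give \eqref{eq:flux}.

We make two replacements in the definition of $v_j$, and estimate the errors in $L^2(p_j)$ by Minkowski's inequality and \eqref{eq:gauss}. First replace $q(y-tw,w)$ by $q(y,w)$. By \eqref{eq:point} and Lemma \ref{lem:shift}, the error is at most $C\ell d^{3/2}$. Then replace $R_j(y,-tw)$ by $1-t\langle w,\nabla\log p_j(y)\rangle$. By Lemma \ref{lem:second}, the error is at most $C\ell d^{3/2}\sqrt{\log(1/\ell)}$. What remains is
\[
\E[\zeta(y,X)]-\tfrac12\big(\mathrm{Id}+\E[\zeta(y,X)\zeta(y,X)^\top]\big)\nabla\log p_j(y).
\]
By \eqref{eq:resc}, this differs from $-\frac12\nabla g_j(y)$ by at most $b_0+a^2|\nabla\log p_j(y)|$. Since $\|\nabla\log p_j\|_{L^2(p_j)}^2\le Cd\ell$ by Lemma \ref{lem:shift}, the claim follows from \eqref{eq:small}.
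\end{proof}

The next lemma is the key step. The change of the law at time $n$ can be computed from any earlier step, while all these steps share the single variance budget \eqref{eq:var}. Write $\chi_n^2:=\chi^2(p_{n+1}|p_n)$.

\begin{lemma}\label{lem:clock}
There is an absolute constant $C_1\geq1$ such that, whenever $k\ge1$ and $n-k\ge2N$,
\[
\chi_n^2\le\frac{C_1}{k^2}\sum_{j=n-k}^{n-1}(I_j+\se).
\]
\end{lemma}

\begin{proof}
Let $f$ be bounded with $\|f\|_{L^2(p_n)}\le1$, and use the notation \eqref{eq:phi}. The chain is time-homogeneous. Hence, for every $j\in\{n-k,\dots,n-1\}$, Lemmas \ref{lem:flux} and \ref{lem:kernel}(ii) give
\[
\int f\,(p_{n+1}-p_n)=\int\varphi_j\,(p_{j+1}-p_j)=\int\langle\nabla Q\varphi_{j+1},v_j\rangle\,p_j\le CS_j\|v_j\|_{L^2(p_j)} .
\]
Average over $j$, and apply the Cauchy--Schwarz inequality and \eqref{eq:var}. This yields
\[
\int f\,(p_{n+1}-p_n)\le\frac Ck\Big(\sum_{j=n-k}^{n-1}\|v_j\|_{L^2(p_j)}^2\Big)^{1/2}.
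\]
The supremum of the left-hand side over such $f$ is $\chi_n$. Finally, $\|v_j\|^2_{L^2(p_j)}\le C(I_j+\se)$ by Lemma \ref{lem:flux}.
\end{proof}

\begin{lemma}\label{lem:energy}
For $n\ge4N$,
\[
\|\log p_n\|_{L^2(p_n)}\le Cd\log n,\qquad\sum_{j=3N}^{n-1}I_j\le C\Lambda_n,\qquad\|g_n\|_{L^1(p_n)}\le C\Lambda_n .
\]
\end{lemma}

\begin{proof}
Let $j\ge2$, and let $\bar p$ be the Gaussian density with mean $Y_0$ and covariance $j^2\mathrm{Id}$. For $t\geq0$ we have $P(p_j(Y_j)\le e^{-t}\bar p(Y_j))\le e^{-t}$. Moreover $p_j\le1$ and $|Y_j-Y_0|\le j+|\xi_1+\dots+\xi_j|$. Consequently
\[
\|\log p_j\|_{L^2(p_j)}\le\sqrt2+\|\log\bar p\|_{L^2(p_j)}\le Cd\log j .
\]
As $V$ is Lipschitz, $g_j\in L^2(p_j)$. For $j\ge N$, Lemma \ref{lem:shift} and \eqref{eq:resc} also give $I_j\le C(d\ell+a^2)\le C$.

For $j\ge2N$ we may therefore take $\varphi=g_j$ in \eqref{eq:flux}. By Young's inequality,
\begin{equation}\label{eq:diss}
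\mathcal F_{j+1}-\mathcal F_j=\int g_j\,(p_{j+1}-p_j)+\mathrm{KL}(p_{j+1}|p_j)\le-\tfrac14I_j+C\se+\chi_j^2 .
\end{equation}
Let $k:=\lceil8C_1\rceil$, and take $c_0$ so small that $N\ge k$. Lemma \ref{lem:clock} gives
\[
\sum_{j=3N}^{n-1}\chi_j^2\le\frac18\sum_{j=3N-k}^{n-1}(I_j+\se)\le\frac18\sum_{j=3N}^{n-1}I_j+C+n\se .
\]
Summing \eqref{eq:diss}, we obtain
\begin{equation}\label{eq:budget}
\mathcal F_n+\frac18\sum_{j=3N}^{n-1}I_j\le\mathcal F_{3N}+C+Cn\se .
\end{equation}
Since $\nabla V$ is $2\ell$-Lipschitz, \eqref{eq:resc} implies
\[
QV\le V-\tfrac12|\nabla V|^2+b_0|\nabla V|+\ell(a^2+d)\le V+b_0^2+2\ell d .
\]
Hence $\mathcal F_{3N}\le\E[V(Y_{3N})]\le\beta\Gamma+n\se+12d$, and the right-hand side of \eqref{eq:budget} is at most $C\Lambda_n$.

As $V\ge0$, we have $\mathcal F_n\ge-Cd\log n$, which gives the second claim. The third follows from $\mathcal F_n\le C\Lambda_n$ and $|g_n|\le g_n+2|\log p_n|$.
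\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Parts (i) and (ii) will be proved for every $n\ge4N$.

(i) Apply Lemma \ref{lem:clock} with $k=n-3N\ge n/4$, and then Lemma \ref{lem:energy}. This gives $\chi_n^2\le C\Lambda_n/n^2$. The divergence is unchanged by the rescaling.

(ii) Let $\Theta\in C^1(\R)$ with $\Theta(0)=0$ and $0<\Theta'\le1$. Take $\varphi=\Theta(g_n)$ in \eqref{eq:flux}. By Young's inequality and then the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:last}
\frac14\int\Theta'(g_n)|\nabla g_n|^2p_n\le C\se-\int\Theta(g_n)(p_{n+1}-p_n)\le C\se+\chi_n\|\Theta(g_n)\|_{L^2(p_n)} .
\end{equation}
Choose $\Theta'(t)=(1+|t|/\Lambda_n)^{-1}$. Since $\log^2(1+x)\le x$ for $x\ge0$, we have $\Theta(t)^2\le\Lambda_n|t|$. By Lemma \ref{lem:energy}, part (i) and the inequality $\se\le\Lambda_n/n$, the right-hand side of \eqref{eq:last} is at most $C\Lambda_n^{3/2}/n$. Thus
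\[
\Big(\int|\nabla g_n|\,p_n\Big)^2\le\int\Theta'(g_n)|\nabla g_n|^2p_n\cdot\int\Big(1+\frac{|g_n|}{\Lambda_n}\Big)p_n\le C\frac{\Lambda_n^{3/2}}{n}.
\]
By \eqref{eq:units}, this is the first bound. The second follows from Lemma \ref{lem:shift}, which gives
\[
\beta^{-1}\E|\nabla\log\rho_n(\theta_n)|\le C\sqrt{d\ell}/(\beta\sigma)\le C\sqrt{dL/\beta}.
\]

(iii) Let $m:=\min\{n,\max\{4N,\lceil\Lambda/\se\rceil\}\}$. Since $\se\ge\ell^2$, we have $m\le C\Lambda/\ell^2$. Moreover $d\log\Lambda\le d\log d+\Lambda\le2\Lambda$, because $d\le1/\ell$. Hence $d\log m\le C\Lambda$. It follows that $\Lambda_m\le C\Lambda+m\se$ and, as $V\le\beta\Gamma$, that $\|g_m\|_{L^2(p_m)}\le C\Lambda$. Now \eqref{eq:last} at time $m$, with $\Theta(t)=t$, yields
\[
I_m\le C\se+C\frac{\Lambda\sqrt{\Lambda+m\se}}{m}\le C\sqrt\Lambda\Big(\frac\Lambda m+\se\Big)\le C\sqrt\Lambda\Big(\frac\Lambda n+\se\Big).
\]
This holds for every starting point, since $u\le\Gamma$ everywhere. Conditioning on $Y_{n-m}$ exhibits $p_n$ as a mixture of densities satisfying this bound. The functional $p\mapsto\int|\nabla p+p\nabla V|^2/p$ is convex, so the bound holds for $I_n$. We conclude by \eqref{eq:units}.
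\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:local}}]
The density of $\cL(\theta_n|\theta_n\in A_i)$ with respect to $\pi_i$ is a multiple $f_i$ of $\rho_ne^{\beta u}$, and $\nabla f_i=\beta f_is_n$. Apply \eqref{eq:cheeger} to $f_i$, multiply by $P(\theta_n\in A_i)$ and sum over $i$. This proves the first bound.

A log-concave probability measure on a convex set of diameter at most $D$ has Cheeger constant at least $2/D$ \cite[Theorem 2.6]{ls}. By the coarea formula, the $L^1$ distance of $f$ to its median is at most $(D/2)\int|\nabla f|\pi_i$, which implies \eqref{eq:cheeger}. For $\theta'\in A_i$, convexity and the divergence theorem give
\[
\int(u(\theta)-u(\theta'))\pi_i(\theta)\rmd\theta\le\int\langle\nabla u(\theta),\theta-\theta'\rangle\pi_i(\theta)\rmd\theta\le d/\beta,
\]
because $\theta-\theta'$ points outwards on $\partial A_i$. The oscillation of $u$ on $A_i$ is at most $KD$, so the second bound follows from the first.
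\end{proof}

\begin{proof}[\textbf{Proof of the upper bounds in Theorem \ref{thm:sharp}}]
Here constants may depend on $d$ and $\varepsilon$. Since $\mathcal R_n(\lambda,\beta)\le1$, we may assume that $n$ is large. For the stated parameters, $\lambda\beta\to0$ and $\lambda n\to\infty$. Theorem \ref{thm:main} therefore applies, by Remark \ref{rem: asm}.

For SGLD, $\lambda n=n^{6/11}$ and $\cE\le Cn^{-6/11}$. For \eTP, $\lambda n=n^{1/2}$ and $\cE\le Cn^{-1/2}$. In both cases $\Lambda_n\le C\beta$ and $\lambda n=\beta^{3/2}$. Theorem \ref{thm:main}(ii) gives $\E|\nabla u(\theta_n)|\le C\beta^{-1/2}$, as claimed.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:growth}}]
Constants may now depend on the problem, but not on $n$, which we take large. Choose $R\ge|\theta_0|$ such that $\langle\theta,\nabla u(\theta)\rangle\ge1$ for $|\theta|\ge R$. Let $\iota:\R^d\to[0,1]$ be smooth, equal to $1$ on $\{|\theta|\le R+2\}$ and to $0$ on $\{|\theta|\ge R+3\}$. With $u_*:=\min_{|\theta|\le R+3}u(\theta)$, put
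\[
\tilde u:=\iota\,(u-u_*),\qquad\tilde H_\lambda:=\iota H_\lambda+(u-u_*)\nabla\iota .
\]
By \eqref{eq:etp} and Remark \ref{rem:psi}, this pair satisfies Assumptions \ref{asm:u} and \ref{asm:H}, with $\Gamma,K,L$ independent of $n$ and with $b=C\sqrt\lambda$. As in the preceding proof, the associated chain satisfies $\E|\nabla\tilde u(\tilde\theta_n)|\le Cn^{-1/6}$. The two chains agree up to the exit time $\tau_R$ from $\{|\theta|\le R+2\}$. It remains to bound $P(\tau_R\le n)$.

Let $\alpha:=c_1\beta$ with $c_1\le1/8$. We have
\[
\E e^{\alpha|y+\sigma\xi_1|^2}=(1-4c_1\lambda)^{-d/2}\exp\big(\alpha|y|^2/(1-4c_1\lambda)\big).
\]
Combine this with Hoeffding's lemma for $\langle\theta,H_\lambda(\theta,X)\rangle$, and use $\lambda\beta\le1$. For $|\theta|\le R+2$ we obtain
\[
\log\E\big[e^{\alpha|\theta_{j+1}|^2}\,\big|\,\theta_j=\theta\big]\le\alpha|\theta|^2+\alpha\lambda\Big(-2\langle\theta,\nabla u(\theta)\rangle+C\big(\sqrt\lambda+c_1+\beta^{-1}\big)\Big).
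\]
For small $c_1$ and large $n$, the right-hand side is at most $\alpha|\theta|^2$ if $|\theta|\ge R$, and at most $\alpha(R^2+1)$ if $|\theta|\le R$. Therefore $\E\exp(\alpha|\theta_{\min\{n,\tau_R\}}|^2)\le(n+1)e^{\alpha(R^2+1)}$. Markov's inequality gives $P(\tau_R\le n)\le(n+1)e^{-3\alpha}\le Cn^{-1/6}$.
\end{proof}

\subsection{Proofs of the lower bounds}\label{sec:low}
In this section $\theta_0=0$, $\lambda\in(0,1]$ and $\beta\in[1,\infty]$ are arbitrary, and constants may depend on $\varepsilon$. Put
\[
T:=\lambda n,\qquad\tau:=\lambda+\beta^{-1}.
\]
We first show that both sources of noise must be small.

\begin{lemma}\label{lem:floor}
For both algorithms, $\mathcal R_n(\lambda,\beta)\ge c\sqrt\tau$.
\end{lemma}

The proof is in Appendix \ref{app:low}. The other examples deliver the iterates to a ramp just before iteration $n$.

For $0<\delta\le1/4$, let $\varrho:\R\to[0,1/4]$ be the $C^1$ function with the following derivative. It equals $-\delta$ on $[2\delta,1/(4\delta)]$, vanishes outside $[0,1/(4\delta)+2\delta]$, and is affine on the two remaining intervals. We consider the problems
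\begin{equation}\label{eq:family}
u(\theta)=u_0(\theta)+\varrho(\theta^{(1)}-x_*),\qquad H(\theta,X)=\nabla u(\theta)+X,\qquad x_*\in\R,
\end{equation}
where $X$ is centred, $|X|\le1/2$, $0\le u_0\le1/2$, $|\nabla u_0|\le\delta/2$, and $\nabla u_0$ is $\frac12$-Lipschitz. These problems belong to $\mathcal C_d$. If
\begin{equation}\label{eq:onramp}
P\big(2\delta\le\theta_n^{(1)}-x_*\le1/(4\delta)\big)\ge3/4,
\end{equation}
then $\E|\nabla u(\theta_n)|\ge3\delta/8$. The next lemma obtains \eqref{eq:onramp} from any coordinate $\Phi$ that advances at a sufficiently steady speed $\sv$.

\begin{lemma}\label{lem:ramp}
For every $C_*\ge1$ there is $c_*>0$ with the following property. Let $0<\sv\le\delta\le1/4$ and $\varkappa,\tau'\ge0$, and let $\Phi$ be a Borel function with $|\Phi(\theta)-\theta^{(1)}|\le\delta$. Suppose that, for every $x_*$, the iterates for \eqref{eq:family} satisfy $\Var(\Phi(\theta_{j+1})|\theta_j)\le C_*\lambda\tau'$ and, whenever $|\theta_j^{(1)}|\le\sv T+1/\delta$,
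\[
-\lambda\varkappa\le\E[\Phi(\theta_{j+1})|\theta_j]-\Phi(\theta_j)-\lambda\sv\le\lambda\varkappa+C_*\lambda\delta\,\mathbf 1_{\{\theta_j^{(1)}>x_*\}} .
\]
If
\begin{equation}\label{eq:cond}
\max\big\{\delta^3,\ \delta^2\varkappa T,\ \delta^2\sqrt{\tau'T}\big\}\le c_*\sv,
\end{equation}
then \eqref{eq:onramp} holds for some $x_*$.
\end{lemma}

\begin{proof}
Put $w:=2\delta+\varkappa T+2\sqrt{C_*\tau'T}$ and $x_*:=\sv T-2w$. Since $\sv\le\delta$, condition \eqref{eq:cond} with small $c_*$ gives
\begin{equation}\label{eq:w}
3w+3C_*\delta w/\sv\le6C_*\delta w/\sv\le1/(4\delta).
\end{equation}
By Doob's inequality, with probability at least $3/4$ the martingale part of $(\Phi(\theta_j))_{j\le n}$ is bounded by $2\sqrt{C_*\tau'T}$ in absolute value. We work on this event.

If $j\leq n$ and $|\theta_i^{(1)}|\le\sv T+1/\delta$ for all $i<j$, then
\[
\sv\lambda j-w\le\theta_j^{(1)}\le\sv\lambda j+w+C_*\delta\lambda\,\#\{i<j:\theta_i^{(1)}>x_*\}.
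\]
The first index $i<j$ with $\theta_i^{(1)}>x_*$, if there is one, therefore satisfies $\sv\lambda i+w>\sv T-2w$. That is, $\lambda(n-i)<3w/\sv$. Consequently
\[
\sv\lambda j-w\le\theta_j^{(1)}\le\sv T+w+3C_*\delta w/\sv .
\]
By \eqref{eq:w}, $|\theta_j^{(1)}|\le\sv T+1/\delta$. By induction, the last display holds for all $j\le n$. At $j=n$ it gives $2\delta\le w\le\theta_n^{(1)}-x_*\le1/(4\delta)$.
\end{proof}

For SGLD we also need a periodic potential that converts anisotropic noise into directed motion. On $\R^2$, let
\[
W_1(z):=\cos z^{(1)}+\cos z^{(2)}+\sin(z^{(1)}+z^{(2)}),\qquad\mathsf D:=\partial_1-\partial_2 .
\]

\begin{lemma}\label{lem:ratchet}
There are $\alpha,k_0\in(0,1/12]$ such that the following holds for $W:=\alpha(3-W_1)$ and every $k\in(0,k_0]$. There are a number $\nu_k\asymp k$ and a $2\pi$-periodic function $\Xi_k\in C^4(\R^2)$, whose partial derivatives of orders $0$ to $4$ are bounded by $1/2$, such that $\Psi(z):=z^{(1)}+\Xi_k(z)$ satisfies
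\[
\Delta\Psi+k\mathsf D^2\Psi-\langle\nabla W,\nabla\Psi\rangle=\nu_k .
\]
\end{lemma}

The proof is in Appendix \ref{app:low}.

\begin{proof}[\textbf{Proof of the lower bounds in Theorem \ref{thm:sharp}}]
Let $\eta\in(0,1)$ be a small constant, to be chosen last. Define $\delta$ by $n=\eta\delta^{-11/2}$ in part (i), and by $n=\eta\delta^{-6}$ in part (ii). In both cases $\delta\le\eta^{1/6}$.

If $\sqrt\tau\ge\eta\delta$, the claim follows from Lemma \ref{lem:floor}. We therefore assume that
\begin{equation}\label{eq:tau}
\lambda+\beta^{-1}\le\eta^2\delta^2,
\end{equation}
and establish \eqref{eq:onramp}. The constants $c,C$ below do not depend on $\eta$.

\smallskip
(i) By \eqref{eq:tau}, $T\le\eta\delta^{-7/2}$. We distinguish two cases.

\emph{Case 1: $T\le\eta\sqrt\beta\,\delta^{-2}$.} This includes $\beta=\infty$. The clock is a gentle slope. Let $X=0$ and $\sv:=\frac18\min\{\delta,T^{-1/2}\}$. Let $u_0$ be a function of $\theta^{(1)}$ with infimum $0$, whose derivative equals $-\sv$ for $|\theta^{(1)}|\le\sv T+1/\delta$ and returns affinely to $0$ over a length $2\sv$ on each side. Then
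\[
u_0\le2\sv(\sv T+1/\delta)+2\sv^2\le1/2 .
\]
Lemma \ref{lem:ramp} applies with $\Phi=\theta^{(1)}$, $\varkappa=0$, $\tau'=1/\beta$ and $C_*=2$. Since $1/\sv\le8(\delta^{-1}+\sqrt T)$,
\[
\frac{\delta^3}{\sv}\le8(\delta^2+\delta^{5/4}),\qquad
\frac{\delta^2\sqrt{T/\beta}}{\sv}\le8\Big(\delta^2\sqrt T+\frac{\delta^2T}{\sqrt\beta}\Big)\le8(\delta^{1/4}+\eta).
\]
Thus \eqref{eq:cond} holds for small $\eta$.

\emph{Case 2: $T>\eta\sqrt\beta\,\delta^{-2}$.} Now the clock is driven by the gradient noise. In this case
\begin{equation}\label{eq:case2}
\sqrt\beta\le\delta^{-3/2},\qquad\lambda\beta=T\beta/n\ge\delta^{7/2}\beta^{3/2}\ge\delta^{1/2}.
\end{equation}
Let $k:=\min\{\lambda\beta/32,k_0\}$, so that $k\asymp\min\{\lambda\beta,1\}\ge\delta^{1/2}$. We use only the first two coordinates, and put $z:=\sqrt\beta\,(\theta^{(1)},\theta^{(2)})$. With a uniform random sign $\mathsf s$, define
\[
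u_0(\theta):=W(z)/\beta,\qquad X:=\sqrt{2k/(\lambda\beta)}\;\mathsf s\,(1,-1,0,\dots,0),\qquad\Phi(\theta):=\Psi(z)/\sqrt\beta .
\]
We have $|X|\le\sqrt2/4$, $0\le W\le6\alpha$, and $\nabla W$ is $3\alpha$-Lipschitz. By \eqref{eq:tau}, for small $\eta$ the requirements in \eqref{eq:family} hold and $|\Phi(\theta)-\theta^{(1)}|\le\delta$.

Without the ramp, one step of SGLD changes $z$ by
\[
-\lambda\nabla W(z)-\sqrt{2k\lambda}\;\mathsf s\,(1,-1)+\sqrt{2\lambda}\,\xi,
\]
where $\xi$ is standard Gaussian in $\R^2$. The random part is symmetric. By Taylor's formula with fourth-order remainder and Lemma \ref{lem:ratchet}, the conditional mean of the change in $\Psi$ is $\lambda\nu_k+O(\lambda^2)$.

The ramp adds to $z^{(1)}$ an amount in $[0,\lambda\sqrt\beta\,\delta]$, which is zero if $\theta_j^{(1)}\le x_*$. Moreover, $\Psi$ is Lipschitz and $0\le\partial_1\Psi\le3/2$. Hence the drift and variance conditions of Lemma \ref{lem:ramp} hold with an absolute $C_*$ and
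\[
\sv=\nu_k/\sqrt\beta\asymp k/\sqrt\beta,\qquad\varkappa=C\lambda/\sqrt\beta,\qquad\tau'=1/\beta .
\]
By \eqref{eq:tau}, $\sv\le\delta$ for small $\eta$. Also $\lambda\le\delta^2\min\{1,\lambda\beta\}\le C\delta^2k$, so that $T\le C\eta k\delta^{-7/2}$. Together with \eqref{eq:case2}, this gives
\[
\frac{\delta^3}{\sv}\le C\delta,\qquad
\frac{\delta^2\varkappa T}{\sv}\le\frac{C\delta^4T}{k}\le C\eta,\qquad
\frac{\delta^4\tau'T}{\sv^2}\le\frac{C\delta^4T}{k^2}\le\frac{C\eta\delta^{1/2}}{k}\le C\eta .
\]
Thus \eqref{eq:cond} holds for small $\eta$.

\smallskip
(ii) Take $u_0=0$. If $T\le1$, let $X=0$ and $x_*=-1/(8\delta)$. The total drift is at most $C\delta$, and the accumulated Gaussian noise in the first coordinate has variance at most $2\delta^2$. Hence \eqref{eq:onramp} holds for small $\eta$.

Suppose now that $T>1$. The clock is the bias of $\psi_\lambda$. Let $X^{(1)}$ equal $1/2$ with probability $1/3$ and $-1/4$ with probability $2/3$, and let the other coordinates of $X$ vanish. With $\mathsf m(t):=\psi_\lambda(t)/t$, put
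\[
\sv:=-\E[\psi_\lambda(X^{(1)})]=\tfrac16\big(\mathsf m(1/4)-\mathsf m(1/2)\big).
\]
The boosting factor in \eqref{eq:etp} is at least $1$ and decreases in $|t|$. Therefore
\[
\mathsf m(1/4)-\mathsf m(1/2)\ge\frac1{1+\sqrt\lambda/4}-\frac1{1+\sqrt\lambda/2}\ge\frac{\sqrt\lambda}8 .
\]
Together with Remark \ref{rem:psi}, this gives $\sv\asymp\sqrt\lambda$. In particular $\sv\le\delta$ for small $\eta$.

Since $\psi_\lambda$ is non-decreasing and Lipschitz, the drift and variance conditions of Lemma \ref{lem:ramp} hold with $\Phi=\theta^{(1)}$, $\varkappa=0$ and $\tau'=\tau$. Using $\lambda>1/n$ and \eqref{eq:tau}, we find
\[
\frac{\delta^3}{\sv}\le C\delta^3\sqrt n=C\sqrt\eta,\qquad\frac{\delta^2\sqrt{\tau T}}{\sv}\le C\delta^2\sqrt{\tau n}\le C\sqrt\eta .
\]
Thus \eqref{eq:cond} holds for small $\eta$.

\smallskip
(iii) Use \eqref{eq:family} with $\delta=1/4$, $u_0=0$ and $X=0$. For $\beta=\infty$, the quantity $\theta_n^{(1)}-x_*$ is deterministic and continuous in $x_*$. It equals $0$ at $x_*=0$. It is at least $2\delta$ at $x_*=-2\delta$, because the iterates never move to the left. It therefore equals $2\delta$ for some $x_*$, and then $|\nabla u(\theta_n)|=1/4$.
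\end{proof}

\appendix
\section{Proof of auxiliary results}

\subsection{Proof of auxiliary results in Section \ref{sec:reg}}\label{app:reg}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:kernel}}]
Write $\gamma(w-z)=M_z(w)\gamma(w)$, where $M_z(w):=e^{\langle z,w\rangle-|z|^2/2}$. Since $|\zeta|\le1$, Jensen's inequality gives
\[
q(y,w)/\gamma(w)\ge\exp\big(\langle\E[\zeta(y,X)],w\rangle-1/2\big).
\]
Hence $\int(q/\gamma)^{-6}\gamma\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:norm}
\|k\|_y\le C\|k/\gamma\|_{L^8(\gamma)} .
\end{equation}
The first and second derivatives of $z\mapsto M_z$ along unit vectors $e,e'$ are
\[
\langle e,w-z\rangle M_z\qquad\text{and}\qquad\big(\langle e,w-z\rangle\langle e',w-z\rangle-\langle e,e'\rangle\big)M_z .
\]
Each depends on at most three Gaussian coordinates, and has $L^8(\gamma)$ norm at most $Ce^{C|z|^2}$.

(i) We have $q(y+h,w+h')=\E[M_{\zeta(y+h,X)-h'}(w)]\gamma(w)$. By \eqref{eq:norm} and Minkowski's inequality, the left-hand side is at most
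\[
Ce^{C(1+|h'|)^2}\,\E|\zeta(y+h,X)-h'-\zeta(y,X)|\le Cte^{Ct^2}.
\]
The same argument, with the second derivative of $M_z$, gives
\begin{equation}\label{eq:dq}
\|\langle e,\nabla_wq(y+h,\cdot)-\nabla_wq(y,\cdot)\rangle\|_y\le C\ell|h| .
\end{equation}

(ii) If $\int k=0$, then we may subtract $Q\varphi(y)$ from $\varphi$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big|\int\varphi(y+w)k(w)\rmd w\Big|\le\sd(\varphi)(y)\,\|k\|_y .
\end{equation}
Apply this and part (i) to
\[
Q\varphi(y+h)-Q\varphi(y)=\int\varphi(y+w)\big(q(y+h,w-h)-q(y,w)\big)\rmd w .
\]

(iii) By the pointwise bound \eqref{eq:point}, $q(\cdot,w)$ is Lipschitz with a constant that is integrable in $w$. Thus, for a.e.\ $y$, the difference quotients $(q(y+te,\cdot)-q(y,\cdot))/t$ converge in $L^1(\R^d)$ as $t\to0$. Part (i) and \eqref{eq:cs} give the bound on $B\varphi$.

For Lipschitz $\varphi$, the formula for $\partial_eQ\varphi$ follows by differentiating under the integral sign. To bound $B\partial_e\varphi$, integrate by parts in $w$ in the difference quotient, and then use \eqref{eq:dq} and \eqref{eq:cs}.
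\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:shift}}]
Put $i_0:=j-N$ and $h_i:=(i-i_0)h/N$. The shifted path $(Y_i-h_i)_{i_0\le i\le j}$ starts at $Y_{i_0}$, and its endpoint has density $p_j(\cdot+h)$. Its law has density $Z_j$ with respect to the law of $(Y_i)_{i_0\le i\le j}$, where
\[
Z_k:=\prod_{i=i_0}^{k-1}(1+D_i),\qquad1+D_i:=\frac{q(Y_i+h_i,\,Y_{i+1}-Y_i+h/N)}{q(Y_i,\,Y_{i+1}-Y_i)} .
\]
In particular, $R_j(Y_j,h)=\E[Z_j|Y_j]$.

The $D_i$ are martingale differences. By Lemma \ref{lem:kernel}(i), their conditional $L^4$ norms are at most $\vartheta:=C\ell|h|e^{C\ell^2|h|^2}$. The inequalities of Burkholder and Minkowski give
\[
\|Z_k-1\|_{L^4}^2\le C\sum_{i=i_0}^{k-1}\|Z_iD_i\|_{L^4}^2\le C\vartheta^2\sum_{i=i_0}^{k-1}\big(1+\|Z_i-1\|_{L^4}^2\big).
\]
By induction,
\[
1+\|Z_j-1\|_{L^4}^2\le(1+C\vartheta^2)^N\le e^{CN\ell^2|h|^2}\le e^{C\ell|h|^2}.
\]
Jensen's inequality now yields the first bound. The second follows from Fatou's lemma as $h\to0$.
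\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:second}}]
Fix $n\ge2N$ and a unit vector $e$, and write $\partial=\partial_e$. We first show that
\begin{equation}\label{eq:d2}
\|\partial^2p_n/p_n\|_{L^2(p_n)}\le C\ell\sqrt{\log(1/\ell)} .
\end{equation}
Let $f\in C_c^\infty(\R^d)$ with $\|f\|_{L^2(p_n)}\le1$, and use the notation \eqref{eq:phi}. Each $\varphi_j$ is bounded and Lipschitz. For $n-N\le j\le n$, put
\[
A_j:=\int\partial\varphi_j\,\partial p_j,\qquad G_j:=\int(\partial\varphi_j)^2p_j .
\]
Since $A_n=-\int f\,\partial^2p_n$, it suffices to bound $|A_n|$.

For $j<n$, Lemmas \ref{lem:kernel}(ii) and \ref{lem:shift} give $G_j\le CS_j^2$ and $|A_j|\le C\sqrt\ell\,S_j$. By \eqref{eq:var},
\begin{equation}\label{eq:min}
\min_{n-N\le j<n}|A_j|\le C\sqrt{\ell/N}\le C\ell .
\end{equation}

We next bound the increments of $A_j$. Lemma \ref{lem:kernel}(iii) and integration by parts show that
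\[
\int\varphi\,\partial p_{j+1}=\int Q\varphi\,\partial p_j+\int B\varphi\,p_j
\]
for $\varphi\in C_c^\infty(\R^d)$. Both sides are integrals of $\varphi$ against finite signed measures, so the identity extends to all bounded Borel $\varphi$. Taking $\varphi=\partial\varphi_{j+1}$, and using $Q\partial\varphi_{j+1}=\partial\varphi_j-B\varphi_{j+1}$, we obtain
\[
A_{j+1}-A_j=-\int B\varphi_{j+1}\,\partial p_j+\int(B\partial\varphi_{j+1})\,p_j .
\]
Let $\tilde S_j^2:=\int\sd(\partial\varphi_{j+1})^2p_j$. Lemmas \ref{lem:kernel}(iii) and \ref{lem:shift} yield
\begin{equation}\label{eq:incr}
|A_{j+1}-A_j|\le C\ell^{3/2}S_j+C\ell\min\{S_j,\tilde S_j\}.
\end{equation}
Furthermore,
\[
\tilde S_j^2=G_{j+1}-\int(\partial\varphi_j-B\varphi_{j+1})^2p_j\le G_{j+1}-G_j+C\ell S_j^2 .
\]
Summation by parts and \eqref{eq:var} give
\[
\sum_{j=n-N}^{n-2}(n-1-j)\tilde S_j^2\le\sum_{j=n-N+1}^{n-1}G_j+C\ell N\sum_{j<n}S_j^2\le C .
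\]
By the Cauchy--Schwarz inequality,
\[
\sum_{j=n-N}^{n-2}\tilde S_j\le C\sqrt{\log(1/\ell)},\qquad\sum_{j=n-N}^{n-1}S_j\le\sqrt N .
\]
Now sum \eqref{eq:incr}, bounding the minimum by $S_{n-1}\le1$ when $j=n-1$, and combine the result with \eqref{eq:min}. This proves \eqref{eq:d2}.

Finally, let $\phi:=\sqrt{p_n}$. Then $\partial^2\phi=\phi\,\big(\frac12\partial^2p_n/p_n-\frac14(\partial\log p_n)^2\big)$. By \eqref{eq:d2} and Lemma \ref{lem:shift}, $\|\partial_e^2\phi\|_{L^2(\R^d)}\le C\ell\sqrt{\log(1/\ell)}$ for every unit vector $e$. We have the identity
\[
R_n(y,h)-1-\langle h,\nabla\log p_n(y)\rangle=2\,\frac{\phi(y+h)-\phi(y)-\langle h,\nabla\phi(y)\rangle}{\phi(y)}+\Big(\sqrt{R_n(y,h)}-1\Big)^2 .
\]
By Taylor's formula and the translation invariance of Lebesgue measure, the first term has $L^2(p_n)$ norm at most $|h|^2\sup_e\|\partial_e^2\phi\|_{L^2(\R^d)}$. The second term has norm at most $\|R_n(\cdot,h)-1\|_{L^4(p_n)}^2$, which is bounded in Lemma \ref{lem:shift}. This proves the lemma.
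\end{proof}

\subsection{Proof of auxiliary results in Section \ref{sec:low}}\label{app:low}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:floor}}]
We use only the first coordinate. Let $\psi$ be the identity for SGLD, and let $\psi=\psi_\lambda$ for \eTP. Put $\mathsf r:=4\sqrt\tau$, so that $\mathsf r^2\le32$. With a uniform random sign $X$, define
\[
u(\theta):=\frac{\mathsf r^2}{64}\big(1+\sin(\theta/\mathsf r)\big),\qquad H(\theta,X):=u'(\theta)+X/2 .
\]
This problem belongs to $\mathcal C_d$, and $|u'|\le1/4$.

Let $z_j:=\cos(\theta_j/\mathsf r)$, so that $u'(\theta_j)=\mathsf rz_j/64$. Write $\psi(H(\theta_j,X))=\mathsf a_j+\mathsf b_jX$, where $\mathsf a_j$ and $\mathsf b_j$ are functions of $\theta_j$. By Remark \ref{rem:psi}, $|\mathsf a_j|\le C\mathsf r|z_j|$ and $1/4\le\mathsf b_j\le3/2$. The double-angle formula gives
\[
\E[z_{j+1}^2|\theta_j]=\frac{1-\omega_j}2+\omega_j\cos^2\Big(\frac{\theta_j-\lambda\mathsf a_j}{\mathsf r}\Big),\qquad
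\omega_j:=\cos\Big(\frac{2\lambda\mathsf b_j}{\mathsf r}\Big)\,e^{-4\lambda/(\beta\mathsf r^2)} .
\]
Since $2\lambda\mathsf b_j/\mathsf r\le3/4$, we have $\omega_j\ge0$ and $1-\omega_j\asymp(\lambda^2+\lambda/\beta)/\mathsf r^2\asymp\lambda$. Moreover, the squared cosine is at least $(1-C\lambda)z_j^2$. Hence
\[
\E[z_{j+1}^2]\ge c\lambda+\max\{1-C\lambda,0\}\,\E[z_j^2].
\]
As $z_0=1$, induction gives $\E[z_j^2]\ge\min\{1,c/C\}$ for all $j$. Therefore $\E|u'(\theta_n)|\ge\mathsf r\,\E[z_n^2]/64\ge c\sqrt\tau$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:ratchet}}]
We solve, on the torus $\R^2/2\pi\mathbb Z^2$,
\begin{equation}\label{eq:cell}
\Delta\Xi+k\mathsf D^2\Xi+\alpha\langle\nabla W_1,\nabla\Xi\rangle-\nu=-\alpha\,\partial_1W_1 .
\end{equation}
Write $[f]$ for the average of $f$ over the torus. The map $(\Xi,\nu)\mapsto\Delta\Xi-\nu$ is an isomorphism from $\{\Xi\in H^8:[\Xi]=0\}\times\R$ onto $H^6$, where $H^m$ denotes the Sobolev space. By a Neumann series, \eqref{eq:cell} has a solution that is analytic in $(\alpha,k)$ near $(0,0)$ and vanishes for $\alpha=0$. Since $H^8$ embeds in $C^4$, the bounds on $\Xi$ hold for small $\alpha$ and $k$.

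The operator $\Delta+\alpha\langle\nabla W_1,\nabla\rangle$ has invariant density proportional to $e^{\alpha W_1}$, and $[e^{\alpha W_1}\partial_1W_1]=0$. Integrating \eqref{eq:cell} against $e^{\alpha W_1}$ therefore gives
\[
\nu=k\,\big[e^{\alpha W_1}\mathsf D^2\Xi\big]\big/\big[e^{\alpha W_1}\big].
\]
By continuity in $k$, it suffices to show that $[e^{\alpha W_1}\mathsf D^2\Xi]>0$ at $k=0$ for all small $\alpha>0$.

Write $z=(x,y)$. At $k=0$ we have $\nu=0$ and $\Xi=\alpha\Xi^{(1)}+\alpha^2\Xi^{(2)}+O(\alpha^3)$, where
\[
\Xi^{(1)}=-\sin x+\tfrac12\cos(x+y),\qquad\Delta\Xi^{(2)}=-\langle\nabla W_1,\nabla\Xi^{(1)}\rangle .
\]
Since $[\mathsf D^2\Xi]=0$ and $\mathsf D^2\Xi^{(1)}=\sin x$,
\[
\big[e^{\alpha W_1}\mathsf D^2\Xi\big]=\alpha^2[W_1\sin x]+\alpha^3\Big(\tfrac12[W_1^2\sin x]+[W_1\mathsf D^2\Xi^{(2)}]\Big)+O(\alpha^4).
\]
Here $[W_1\sin x]=0$ and $\frac12[W_1^2\sin x]=[\sin x\cos y\sin(x+y)]=\frac14$.

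For the last term, note that $\mathsf D^2W_1=\Delta(\cos x+\cos y)$. Hence $[W_1\mathsf D^2\Xi^{(2)}]=[(\cos x+\cos y)\Delta\Xi^{(2)}]$. Explicitly,
\[
\Delta\Xi^{(2)}=-\sin x\cos x+\cos x\cos(x+y)-\tfrac12(\sin x+\sin y)\sin(x+y)+\sin(x+y)\cos(x+y).
\]
Thus $[\cos x\,\Delta\Xi^{(2)}]=-\frac18$ and $[\cos y\,\Delta\Xi^{(2)}]=\frac14-\frac18=\frac18$, and these two contributions cancel. We conclude that $[e^{\alpha W_1}\mathsf D^2\Xi]=\alpha^3/4+O(\alpha^4)$, which is positive for small $\alpha>0$.
\end{proof}

\end{document}
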